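\documentclass[a4paper, 11pt, reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\numberwithin{equation}{section}

\begin{document}
\title[Convolution can create arbitrarily many modes]{Convolution with a distribution that is neither P\'olya nor quasi-analytic can create arbitrarily many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a probability distribution $\mu$ on $\R$, let $M_\mu(k)$ be the supremum of the number of modes of $\mu*g$ over smooth compactly supported densities $g$ with at most $k$ modes. We show that if $M_\mu(k)$ is finite for every $k$, then $\mu$ is a P\'olya distribution or is quasi-analytic, meaning that it has a smooth density whose derivatives span a dense subspace of $L^2(\R)$. Hence a distribution that vanishes on an interval, or has no smooth density, either never increases the number of modes or turns a fixed number of modes into arbitrarily many. We also find the optimal order of smoothness forced by the finiteness of a single $M_\mu(k)$. For the sum of a symmetric P\'olya variable and an independent bounded non-constant variable, quasi-analyticity is necessary and sufficient for every $M_\mu(k)$ to be finite.
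\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Convolution is the basic smoothing operation of probability and statistics, and the distributions for which it never creates modes have been known since the 1950s. Ibragimov \cite{Ibr56} proved that a non-degenerate distribution preserves unimodality exactly when it is log-concave. Schoenberg \cite{Sch50} proved that a distribution never increases the number of sign changes of a function exactly when it is a \emph{P\'olya distribution}, that is, the law of
\begin{equation}\label{EqPolya}
c+\sigma\xi_0+\sum_{j\geq1}a_j(\xi_j-1),\qquad c,a_j\in\R,\quad \sigma\geq0,\quad\sum a_j^2<\infty,
\end{equation}
where the $\xi_j$ are independent, $\xi_0$ is standard Gaussian and the others are standard exponential. These distributions never increase the number of modes. Total positivity of finite order gives the same conclusion for inputs with few sign changes (see \cite{Kar68}, and \cite{GRT24} for recent work on matrices and linear systems).

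These results do not say how many modes the other distributions create, and what is known about this comes mostly from examples. Sato \cite{Sat93} obtained any number of modes by convolving a unimodal distribution with itself. Hall, Minnotte and Zhang \cite{HMZ04} studied the spurious modes produced by common compactly supported kernels. Polyanskiy and Wu \cite[Section 5.5]{PW20} observed that a sum of two translates of a smooth log-concave density can be constant on an interval, and asked what happens for analytic densities. Arnal \cite{Arn21} showed that symmetric log-concave distributions close to a uniform one can turn two modes into arbitrarily many.

We ask for which distributions Arnal's phenomenon occurs. Given a distribution $\mu$ on $\R$ and $k\geq1$, let $M_\mu(k)$ be the supremum of the number of modes of $\mu*g$, where $g$ ranges over the smooth compactly supported densities with at most $k$ modes. We call $\mu$ \emph{quasi-analytic} if it has a smooth density $f$ such that $f,f',f'',\ldots$ belong to $L^2(\R)$ and span a dense subspace of it. The last condition says that $f*h$ has no zero of infinite order when $h\in L^2(\R)$ is non-zero. Our main result is that, outside this class, any bound on the number of modes forces Schoenberg's conclusion.

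\begin{thm}\label{TheoremMain}
Let $\mu$ be a distribution on $\R$ such that $M_\mu(k)<\infty$ for every $k$. Then $\int e^{\delta|x|}d\mu(x)<\infty$ for some $\delta>0$, and $\mu$ is a P\'olya distribution or is quasi-analytic.
\end{thm}

\begin{cor}\label{CorollaryAlternative}
Assume that $\mu$ gives no mass to some non-empty open interval, or has no smooth density, or satisfies
\begin{equation}\label{EqKrein}
\int_\R\frac{\log|\hat\mu(t)|}{1+t^2}\,dt>-\infty .
\end{equation}
Then exactly one of the following holds.
\begin{enumerate}
\item $\mu$ is a P\'olya distribution, and $M_\mu(k)\leq k$ for every $k$.
\item There is an integer $k$ such that, for every $n$, some smooth, symmetric, compactly supported density $g$ has at most $k$ modes while $\mu*g$ has at least $n$ modes.
\end{enumerate}
\end{cor}

In particular, the second case holds for every compactly supported distribution other than a point mass. It also holds for every distribution on $[0,\infty)$ other than a translate of a finite or infinite convolution of exponential distributions.

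When $\mu$ has limited smoothness, the integer $k$ can be made explicit. We write $D$ for the derivative in the sense of generalized functions.

\begin{thm}\label{TheoremFinite}
Let $\mu$ be a distribution on $\R$ and let $k\geq1$. If $M_\mu(k)<\infty$, then $D^{2k-1}\mu$ is a finite signed measure, or $\mu$ is the law of $c+\sum_{j=1}^{2k-2}a_j\xi_j$ for some real numbers $c$ and $a_j$.
\end{thm}

With $k=2$, we see that bimodal densities already give arbitrarily many modes whenever $D^3\mu$ is not a finite measure, the laws of $c+a_1\xi_1+a_2\xi_2$ being the only exceptions. This covers the uniform kernel behind \cite{Arn21}, as well as the triangular and Epanechnikov kernels.

\begin{remark}
The order $2k-1$ is optimal for every $k$. Indeed, let $\mu$ be the gamma distribution with non-integer shape $\alpha>0$. Then
$$M_\mu(k)\leq k\ \text{ if } 2k-1<\alpha,\qquad M_\mu(k)=\infty\ \text{ if } 2k-1>\alpha .$$
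In the first case, $\mu$ is totally positive of order $2k$ by \cite{Kar64}, so it adds no sign change to a function that has at most $2k-1$ of them \cite[Chapter 5]{Kar68}. In the second case, total positivity of order $2k$ was known to fail (see \cite[Theorem 1.7]{Kha20}), and Theorem \ref{TheoremFinite} applies because $t^{2k-1}(1+it)^{-\alpha}$ is unbounded.
\end{remark}

Finally, we show that the quasi-analytic exception in Theorem \ref{TheoremMain} cannot be removed, and that it is the exact threshold for bounded perturbations of symmetric P\'olya variables. Those variables have the form
\begin{equation}\label{EqSymmetric}
Z=\sigma\xi_0+\sum_{j\geq1}a_j\eta_j,\qquad \sigma\geq 0,\quad a_1\geq a_2\geq\ldots\geq0,\quad\sum a_j^2<\infty,
\end{equation}
where the $\eta_j$ have density $\frac12e^{-|x|}$ and all the terms are independent.

\begin{thm}\label{TheoremConverse}
Let $Z$ be as in \eqref{EqSymmetric}, let $Y$ be a bounded non-constant random variable independent of $Z$, and let $\mu$ be the law of $Y+Z$. Then $\mu$ is not a P\'olya distribution, and the following are equivalent:
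\begin{enumerate}
\item $M_\mu(k)<\infty$ for every $k$;
\item $\mu$ is quasi-analytic;
\item $\sigma>0$ or $\sum a_j=\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
We do not classify all the quasi-analytic distributions for which $M_\mu$ is finite. Their tails matter: the Cauchy distribution is quasi-analytic, yet it has $M_\mu(1)=\infty$ by Lemmas \ref{LemmaModes} and \ref{LemmaTails}.
\end{remark}

Section \ref{SectionDefinitions} fixes the notation and states the classical results that we use. Section \ref{SectionNonSmooth} contains the proof of Theorem \ref{TheoremFinite}, Section \ref{SectionSmooth} those of Theorem \ref{TheoremMain} and Corollary \ref{CorollaryAlternative}, and Section \ref{SectionQA} that of Theorem \ref{TheoremConverse}.

\section{Definitions}\label{SectionDefinitions}

A \emph{distribution} is a Borel probability measure on $\R$. \emph{Smooth} means $C^\infty$, and a \emph{test function} is a real smooth function with compact support. We write $\hat\mu(t)=\int e^{-itx}d\mu(x)$, and $\varphi$ is the standard Gaussian density. A function has \emph{constant sign} on a set if it is non-negative there or non-positive there.

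The \emph{number of sign changes} $S(g)$ of a continuous real function $g$ is the supremum of the integers $n\geq 0$ for which there exist $x_0<\ldots<x_n$ with $g(x_{i-1})g(x_i)<0$ for $1\leq i\leq n$. If $g_n\to g$ pointwise, then $S(g)\leq\liminf S(g_n)$.

If $g$ is a smooth density that tends to $0$ at $\pm\infty$, then $S(g')$ is odd or infinite, and we say that $g$ has $(S(g')+1)/2$ \emph{modes}. This counts the passages from increase to decrease, so a flat top counts once.

For $r\geq0$, we set
$$V_\mu(r)=\sup\{S(\mu*g):\ g\text{ is a test function and }S(g)\leq r\}.$$
The inequality $S(\mu*g)\leq V_\mu(r)$ extends to every bounded smooth $g$ with $S(g)\leq r$, as one sees by multiplying $g$ by non-negative cutoff functions and passing to the limit.

\begin{lemma}\label{LemmaModes}
For every $k\geq1$, we have $2M_\mu(k)-1=V_\mu(2k-1)$.
\end{lemma}

\begin{proof}
The inequality $\leq$ follows from $(\mu*g)'=\mu*g'$. Conversely, let $h\neq0$ be a test function with $S(h)\leq2k-1$. Replacing $h$ by $-h$ if necessary, assume that its first sign is positive. Take a test function $\beta\geq0$ of integral $1$ and a number $A>\int|h|$, and let
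$$h_T=h+A\beta(\cdot+T)-\Big(A+\int h\Big)\beta(\cdot-T).$$
For large $T$, the number $S(h_T)$ is odd and at most $S(h)+1$, hence at most $2k-1$. Moreover, $h_T$ is the derivative of a non-negative test function. Thus $S(\mu*h_T)\leq2M_\mu(k)-1$, and $\mu*h_T\to\mu*h$ pointwise as $T\to\infty$.
\end{proof}

The P\'olya distribution \eqref{EqPolya} satisfies $V_\mu(r)\leq r$ for all $r$ (see \cite{Sch50,Sch51}). It is characterized by $\hat\mu(t)=1/\Psi(it)$, where
\begin{equation}\label{EqPsi}
\Psi(s)=e^{cs-\sigma^2s^2/2}\prod_{j\geq1}(1+a_js)e^{-a_js}.
\end{equation}

A finite positive measure $\tau$ on $\R$ with moments of all orders is \emph{determinate} if no other positive measure has the same moments. We need three results of M.~Riesz and one of Krein (see \cite{Rie23,Akh65,Koo88}).
\begin{enumerate}
\item[(R1)] If $\tau$ is determinate, the polynomials are dense in $L^2((1+t^2)\tau)$.
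\item[(R2)] If $\tau$ is not determinate and the polynomials are dense in $L^2(\tau)$, then $\tau$ is discrete.
\item[(R3)] If $\tau$ is not determinate, there is a constant $C$ such that $|P(z)|\leq Ce^{|z|}\|P\|_{L^2(\tau)}$ for all complex polynomials $P$ and all $z\in\C$.
\item[(K)] If $\tau=w(t)\,dt$ and $\int(1+t^2)^{-1}\log w(t)\,dt>-\infty$, the polynomials are not dense in $L^2(\tau)$.
\end{enumerate}
By Plancherel's theorem and (K), a distribution that satisfies \eqref{EqKrein} is not quasi-analytic.

We also use Landau's theorem \cite[Chapter II]{Wid41}: if $u$ has constant sign on $[b,\infty)$, the abscissa of convergence of $\int_b^\infty e^{-sx}u(x)\,dx$, when finite, is a singular point of this function of $s$. Lastly, we use the Denjoy--Carleman theorem \cite[Chapter IV]{Koo88} in the following form. Let $b_1\geq b_2\geq\ldots>0$ with $\sum b_j=\infty$. If a smooth function $u$ on an interval satisfies $|u^{(q)}|\leq C/(b_1\cdots b_q)$ for all $q$ and has a zero of infinite order, then $u=0$.

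\section{Non-smooth case}\label{SectionNonSmooth}

We begin with three ways of producing sign changes, which are valid for any distribution $\mu$. For a real polynomial $P$ and a bounded smooth function $g$ with bounded derivatives, write
$$\ell_P(g)=\big(P(D)(\mu*g)\big)(0).$$

The construction of \cite{Arn21} makes the convolution almost constant on an interval, so that small changes in the input create many modes. The first lemma replaces this interval with a single zero of high order. The duality argument in its proof is the classical one of Helly.

\begin{lemma}\label{LemmaFlat}
Let $X$ be a normed vector space of test functions with open unit ball $B$, and let $g$ be a bounded smooth function with bounded derivatives. Assume that:
\begin{enumerate}
\item $S(g+h)\leq r$ for all $h\in B$;
\item $|\ell_P(g)|<\sup_{h\in B}\ell_P(h)\leq\infty$ for every real polynomial $P\neq0$.
\end{enumerate}
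Then $V_\mu(r)=\infty$.
\end{lemma}

\begin{proof}
Fix $n$, and let $J(h)=((\mu*h)^{(j)}(0))_{0\leq j\leq n}$. By (2), no $\ell_P$ with $P\neq 0$ vanishes on $X$, so $J(X)=\R^{n+1}$. Choose $h_0,\ldots,h_n\in X$ with $\mu*h_j(x)=x^j+O(x^{n+1})$ as $x\to0$.

The point $-J(g)$ belongs to the convex set $J(B)$. Otherwise, a separating hyperplane would give $P\neq0$ with $\ell_P(h)\leq-\ell_P(g)$ for all $h\in B$, contrary to (2). Hence there is $h\in B$ such that $u=\mu*(g+h)$ is $O(x^{n+1})$.

For $j=n,n-1,\ldots,0$ in turn, we modify $h$ and choose a point $x_j>0$ as follows. Add $(-1)^j\varepsilon_jh_j$ to $h$, with $\varepsilon_j>0$ so small that $h$ stays in $B$ and $u$ keeps its strict signs at the points already chosen. Now $u(x)=(-1)^j\varepsilon_jx^j+O(x^{j+1})$, so there is $x_j>0$, smaller than the previous points, with $(-1)^ju(x_j)>0$. At the end, $S(u)\geq n$, while $S(g+h)\leq r$ by (1).
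\end{proof}

\begin{lemma}\label{LemmaTails}
If $V_\mu(1)<\infty$, then $\int e^{\delta|x|}d\mu(x)<\infty$ for some $\delta>0$.
\end{lemma}

\begin{proof}
The function $F=\mu*\varphi$ is positive and tends to $0$ at infinity, and $\mu([x,x+1])\leq F(x)/\varphi(1)$. By symmetry, it is enough to prove that $F$ decays exponentially at $+\infty$.

For every $c>0$, the function $\varphi(\cdot+1)-c\varphi$ has one sign change, so $F(\cdot+1)-cF$ has finitely many. Therefore $F(x+1)/F(x)$ has a limit $L$ as $x\to+\infty$, and $L\leq1$ because $F$ is bounded. We are done if $L<1$.

Suppose that $L=1$. Given positive integers $y_j$, let $c_j=2F(y_j)/F(0)$ and
$$g_n=\varphi-\sum_{j=1}^nc_j\varphi(\cdot-y_j),\qquad u_n=\mu*g_n=F-\sum_{j=1}^nc_jF(\cdot-y_j).$$
Since $g_n/\varphi$ is decreasing, $S(g_n)\leq1$. We also have $u_n(y_j)<0$ for $j\leq n$. We choose $y_1<x_1<y_2<x_2<\ldots$ inductively, so that $\sum_{j\leq n}c_j<1$ and $u_n(x_j)>0$ for $j\leq n$. First take $y_n$ so large that the smallness of $c_n$ preserves the inequalities already obtained. Then $u_n(x)/F(x)\to1-\sum_{j\leq n}c_j>0$ as $x\to+\infty$, which provides $x_n$. Thus $S(u_n)\geq2n-1$ for all $n$, a contradiction.
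\end{proof}

\begin{lemma}\label{LemmaZeros}
Let $\Psi$ be an entire function, real on $\R$, such that $\Psi(it)\hat\mu(t)=1$ for all $t\in\R$. Suppose that $\Psi$ has a non-real zero $s_0$. If $r\geq1$ and $\Psi$ has at most $r$ zeros, counted with multiplicity, on the closed real segment joining $0$ to $\re s_0$, then $V_\mu(r)=\infty$.
\end{lemma}

\begin{proof}
The function $\Psi$ has no zero on the imaginary axis, so after reflecting $\mu$ we may assume that $\re s_0<0$. Let $Q$ be the monic polynomial whose roots are the zeros of $\Psi$ in $[\re s_0,0]$, and let $u=\mu*Q(D)\varphi$. The function $Q(D)\varphi$ is the product of $\varphi$ and a polynomial of degree at most $r$.

Suppose that $V_\mu(r)<\infty$. Then $u$ has constant sign on some half-line $[b,\infty)$. By Lemma \ref{LemmaTails}, there is $\delta>0$ such that
$$\int_b^\infty e^{-sx}u(x)\,dx=\frac{Q(s)e^{s^2/2}}{\Psi(s)}-\int_{-\infty}^be^{-sx}u(x)\,dx\qquad\text{for }|\re s|<\delta .$$
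The last integral is holomorphic for $\re s<\delta$. So the right-hand side is meromorphic in that half-plane, has a pole at $s_0$, and has no pole on $[\re s_0,0]$. By Landau's theorem, the abscissa of convergence of the left-hand side is smaller than $\re s_0$. The left-hand side is then holomorphic at $s_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremFinite}]
Let $r=2k-1$, so that $V_\mu(r)<\infty$ by Lemma \ref{LemmaModes}. Assume that $D^r\mu$ is not a finite measure, and let $m\in\{1,\ldots,r\}$ be the least integer such that $D^m\mu$ is not a finite measure.

We first locate a singular point. Let $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$. Since $S(\varphi_\varepsilon^{(m)})=m$, the functions $\mu*\varphi_\varepsilon^{(m)}$ have at most $V_\mu(r)$ sign changes, and they converge weakly to $D^m\mu$ as $\varepsilon\to0$. Along a subsequence, their sign pattern is fixed and the points that separate their intervals of constant sign converge in $[-\infty,\infty]$. Hence $D^m\mu$ has constant sign, and is therefore a locally finite measure, on each component of the complement of a finite set. Near $\pm\infty$, the finite measure $D^{m-1}\mu$ is then an integrable monotone function, so $D^m\mu$ has finite mass there. It follows that there is a point in no neighborhood of which $D^m\mu$ is a measure. After a translation, this point is $0$.

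Let $P\neq0$ be a real polynomial and $I$ an open interval containing $0$. We claim that
\begin{equation}\label{EqLocal}
\begin{gathered}
P(D)\mu\text{ does not vanish identically on } I,\\
\text{and it is not a measure on }I\text{ if }\deg P\geq m.
\end{gathered}
\end{equation}
Indeed, if $P(D)\mu=0$ on $I$, then $\mu$ is smooth on $I$, which is false. If $P(D)\mu$ is a measure on $I$ and $\deg P\geq m$, integrate it $\deg P-m$ times. Since $\mu,\ldots,D^{m-1}\mu$ and the primitives of a measure are measures, we find that $D^m\mu$ is a measure on $I$, which is false as well.

For $0\leq j<m$, let $\rho_j$ be the reflection of the finite measure $D^j\mu$, so that $(\mu*g)^{(j)}(0)=\int g\,d\rho_j$. We show that the $\rho_j$ are linearly dependent on $\R\setminus\{0\}$.

Suppose that they are independent there. Then the antisymmetrization of $\rho_0\otimes\cdots\otimes\rho_{m-1}$ is a non-zero measure on $(\R\setminus\{0\})^m$, because its integral against $\psi_1\otimes\cdots\otimes\psi_m$ is $\det(\int\psi_i\,d\rho_j)$. By antisymmetry, it vanishes on the hyperplanes where two coordinates agree. It is therefore non-zero on a product of $m$ pairwise disjoint open intervals of $\R\setminus\{0\}$. By multilinearity, there are non-negative test functions $\psi_1,\ldots,\psi_m$, one supported in each interval, for which the determinant is non-zero.

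Let $\psi_0\geq0$ be a test function equal to $1$ on an interval $I=(-\delta,\delta)$ and supported in an interval that avoids the supports of $\psi_1,\ldots,\psi_m$. We can choose real numbers $c_i$ so that
$$g=\psi_0+c_1\psi_1+\ldots+c_m\psi_m$$
satisfies $\ell_P(g)=0$ whenever $\deg P<m$. Let $X$ be the space of test functions supported in $I$, with the uniform norm, and let $B$ be its open unit ball. For $h\in B$, we have $\psi_0+h\geq0$, so $S(g+h)\leq m\leq r$. By \eqref{EqLocal}, $\sup_B\ell_P$ is positive for all $P\neq0$, and infinite if $\deg P\geq m$. Lemma \ref{LemmaFlat} gives $V_\mu(r)=\infty$, a contradiction.

Consequently, there is a real polynomial $\Psi\neq0$ of degree at most $m-1\leq2k-2$ such that the measure $\Psi(D)\mu$ is carried by $\{0\}$. This measure is not zero by \eqref{EqLocal}, so we can normalize $\Psi$ to get $\Psi(it)\hat\mu(t)=1$. By Lemma \ref{LemmaZeros}, all the roots of $\Psi$ are real. Since $\Psi(0)=1$, we have $\Psi(s)=\prod_{j=1}^{2k-2}(1+a_js)$ with real $a_j$, some of which may be zero, and $\mu$ is the law of $\sum a_j\xi_j$.
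\end{proof}

\section{Smooth case}\label{SectionSmooth}

A smooth density has no singular point at which to perturb, so we consider all the functions $h$ for which $\mu*h$ vanishes to infinite order at $0$. If they have no common zero, they yield a function to which Lemma \ref{LemmaFlat} applies. If they have one, then $1/\hat\mu$ extends to an entire function. This alternative was suggested by the work of Levinson and McKean \cite{LM64} on the Markov property of stationary Gaussian processes.

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
By Lemma \ref{LemmaModes}, $V_\mu(r)<\infty$ for all $r$. Lemma \ref{LemmaTails} gives the exponential moment. In particular, $\hat\mu$ is real-analytic, and so is non-zero almost everywhere.

Assume that $\mu$ is not quasi-analytic. We must show that it is a P\'olya distribution. By Theorem \ref{TheoremFinite}, we may suppose that $D^{2k-1}\mu$ is a finite measure for every $k$. Then $\hat\mu$ decreases faster than any power, so $\mu$ has a smooth density $f$ whose derivatives are all in $L^2$. They are also in $L^1$: this holds for $f$ and for the derivatives of odd order, and it follows for the others from the inequality $\|h'\|_1\leq2\|h\|_1+\|h''\|_1$.

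Let $H$ be the real Sobolev space with norm given by
$$\|h\|^2=\frac1{2\pi}\int|\hat h(t)|^2(1+t^2)^2dt.$$
Test functions are dense in $H$, and $H$ embeds continuously in the space of $C^1$ functions that tend to $0$ at infinity together with their derivative. The formula $\ell_P(h)=\int (P(D)f)(-y)h(y)\,dy$ extends $\ell_P$ to all bounded continuous functions, and $\ell_P(1)=P(0)$. On $H$, we have
$$\ell_P(h)=\frac1{2\pi}\int P(it)\hat\mu(t)\hat h(t)\,dt,\qquad\|\ell_P\|^2=\frac1{2\pi}\int\frac{|P(it)|^2|\hat\mu(t)|^2}{(1+t^2)^2}\,dt .$$

Let $\tau=|\hat\mu(t)|^2dt$. Since $\mu$ is not quasi-analytic and $\hat\mu\neq0$ almost everywhere, the polynomials are not dense in $L^2(\tau)$. By (R1), $\tau/(1+t^2)$ is not determinate. This measure is not discrete, so by (R2) the polynomials are not dense in $L^2(\tau/(1+t^2))$. By (R1) again, $\tau/(1+t^2)^2$ is not determinate. Hence (R3) gives a constant $C$ such that
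\begin{equation}\label{EqRiesz}
|P(s)|\leq Ce^{|s|}\|\ell_P\|\qquad\text{for all real polynomials $P$ and all }s\in\C .
\end{equation}

Define
$$N=\{h\in H:\ \ell_P(h)=0\text{ for all }P\}.$$
We claim that the elements of $N$ have a common zero. Suppose that they do not.

By \eqref{EqRiesz} with $s=0$, the linear form $\ell_P\mapsto-P(0)$ is bounded on a subspace of the dual of $H$. Thus there is $h_0\in H$ with $\ell_P(h_0)=-P(0)$ for all $P$. The function $g_0=1+h_0$ is annihilated by every $\ell_P$, and $g_0>1/2$ outside a compact interval $K$. By compactness, there are $h_1,\ldots,h_q\in N$ with no common zero in $K$. For $c\in\R^q$, set
$$g_c=g_0+c_1h_1+\ldots+c_qh_q .$$
If $g_c(y)=g_c'(y)=0$ at a point $y\in K$ where $h_i(y)\neq0$, then $-c_i$ is a critical value of the $C^1$ function $(g_0+\sum_{j\neq i}c_jh_j)/h_i$ on $\{h_i\neq0\}$. For each $i$, the set of such $c$ is $\sigma$-compact, and it has measure zero by the theorems of Sard and Fubini. We can therefore choose a small $c$ such that $g=g_c$ has only simple zeros in $K$ and exceeds $1/4$ outside $K$.

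The function $g$ has a finite number $r$ of zeros, and $|g|+|g'|$ is bounded away from $0$. Hence there is $\varepsilon>0$ such that $S(g+h)\leq r$ for all $h\in H$ with $\|h\|<2\varepsilon$. Choose a test function $\gamma$ with $\|1+\gamma-g\|<\varepsilon$. Since $\ell_P(g)=0$, we have
$$|\ell_P(1+\gamma)|<\varepsilon\|\ell_P\|\qquad\text{for all }P\neq0.$$
Lemma \ref{LemmaFlat} applies to $1+\gamma$ and to the space of all test functions with the norm $\|\cdot\|/\varepsilon$. It gives $V_\mu(r)=\infty$, a contradiction. This proves the claim.

Let $y$ be a common zero of the elements of $N$. Evaluation at $y$ is a continuous linear form on $H$ that vanishes on $N$, so it is the limit in norm of a sequence $\ell_{P_n}$. In Fourier terms,
$$P_n(it)\hat\mu(t)\longrightarrow e^{ity}\qquad\text{in }L^2\big((1+t^2)^{-2}dt\big).$$
By \eqref{EqRiesz}, the functions $e^{-ys}P_n(s)$ converge locally uniformly on $\C$ to an entire function $\Psi$ of exponential type, real on $\R$. It satisfies $\Psi(it)\hat\mu(t)=1$, and in particular $\Psi(0)=1$. As every $V_\mu(r)$ is finite, Lemma \ref{LemmaZeros} shows that all the zeros of $\Psi$ are real. By Hadamard's factorization theorem, $\Psi$ has the form \eqref{EqPsi} with $\sigma=0$. Thus $\mu$ is a P\'olya distribution.
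\end{proof}

\begin{proof}[Proof of Corollary \ref{CorollaryAlternative}]
If a smooth density vanishes on an open interval, so do its derivatives, and their span is not dense in $L^2(\R)$. The other two assumptions exclude quasi-analyticity by definition and by (K), respectively.

If $\mu$ is a P\'olya distribution, then $M_\mu(k)\leq k$ by Lemma \ref{LemmaModes}. Otherwise, Theorem \ref{TheoremMain} gives $k_0$ with $M_\mu(k_0)=\infty$. To obtain symmetric densities, replace a density $g$ with at most $k_0$ modes by $g_T(x)=\frac12(g(x-T)+g(-x-T))$. For large $T$, it has at most $k=2k_0$ modes, and $(\mu*g_T)'(\cdot+T)$ converges pointwise to $\frac12(\mu*g)'$.
\end{proof}

\section{Quasi-analytic case}\label{SectionQA}

Throughout this section, $\nu$ is a distribution supported in $[-a,a]$, and we identify densities with the distributions that they define. We first show that the problem is local.

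\begin{lemma}\label{LemmaLocal}
Let $\Lambda$ be the density of a P\'olya distribution. If $V_{\nu*\Lambda}(r)=\infty$, then for every $n\geq1$ there is a test function $g_n\neq0$ with $S(g_n)\leq r$ such that $\nu*\Lambda*g_n$ has at least $n$ zeros in $[0,1/n]$.
\end{lemma}

\begin{proof}
If $S(g)\leq r$, then $S(\Lambda*g)\leq r$. Hence $u=\nu*(\Lambda*g)$ has constant sign on each component of the complement of a union of at most $r$ intervals of length $2a$. Cover this union by at most $r(2an+1)$ closed intervals of length $1/n$. If each of them contains fewer than $n$ zeros of $u$, then $S(u)\leq r+nr(2an+1)$. For some $g$ this inequality fails, and we take for $g_n$ a translate of that $g$.
\end{proof}

We treat the series in \eqref{EqSymmetric} and the Gaussian term separately. For the series, we need a quantitative form of Descartes' rule of signs.

\begin{lemma}\label{LemmaDescartes}
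Let $0<\lambda_0<\ldots<\lambda_r$. There is a constant $C$ with the following property. If $g$ is continuous with compact support on $[0,\infty)$ and $S(g)\leq r$, and if $\psi\in C^r([0,\infty))$ satisfies $|\psi^{(i)}(y)|\leq e^{-\lambda_ry}$ for $0\leq i\leq r$, then
$$\Big|\int_0^\infty\psi g\Big|\leq C\max_{0\leq j\leq r}|m_j|,\qquad\text{where } m_j=\int_0^\infty e^{-\lambda_jy}g(y)\,dy .$$
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being clear. Let $r\geq1$ and $G(y)=\int_y^\infty e^{-\lambda_0z}g(z)\,dz$. There are $0<t_1<\ldots<t_r$ that cut $[0,\infty)$ into intervals on which $G$ is monotone. If $G$ has a zero in $[0,t_1]$, let $b$ be the first one and let $G_2=G1_{[0,b]}$. Otherwise, let $G_2=0$. In both cases $|G_2|\leq|G(0)|=|m_0|$.

The function $G_1=G-G_2$ is continuous, has compact support and is monotone on the same intervals. Moreover, $G_1(0)$ is zero or has the same strict sign as $G_1(t_1)$. So $S(G_1)$ is the number of sign changes of the sequence $G_1(t_1),\ldots,G_1(t_r)$, which is at most $r-1$. Integration by parts gives
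\begin{gather*}
\int_0^\infty\psi g=\psi(0)m_0+\int_0^\infty(\psi e^{\lambda_0y})'\,G,\\
m_j=m_0-(\lambda_j-\lambda_0)\int_0^\infty e^{-(\lambda_j-\lambda_0)y}\,G\qquad(1\leq j\leq r).
\end{gather*}
In each formula, the contribution of $G_2$ is $O(|m_0|)$. We conclude by applying the induction hypothesis to $G_1$, to a fixed multiple of $(\psi e^{\lambda_0y})'$, and to the exponents $\lambda_j-\lambda_0$ for $1\leq j\leq r$.
\end{proof}

\begin{lemma}\label{LemmaSeries}
Let $\Lambda$ be the density of the variable \eqref{EqSymmetric}, with $\sigma=0$ and $\sum a_j=\infty$. Then $V_{\nu*\Lambda}(r)<\infty$ for all $r\geq 1$.
\end{lemma}

\begin{proof}
The $a_j$ are positive and tend to $0$. Select $r+1$ terms of the series with distinct coefficients $1/\lambda_0>\ldots>1/\lambda_r$, let $\Lambda_0$ be the density of their sum, and put $\lambda=\lambda_r$. Choose $J$ with $a_J\leq1/(2\lambda)$, and let $\Lambda_1$ be the density of $\sum_{j\geq J}a_j\eta_j$. The remaining terms do not increase the number of sign changes, so we may replace $\Lambda$ by $\Lambda_0*\Lambda_1$.

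We first prove that there is a constant $C$ such that, if $g$ is a test function with $S(g)\leq r$ and $w=\Lambda_0*g$, then
\begin{equation}\label{EqGrowth}
|w(x)|+|w'(x)|\leq Ce^{\lambda|x|}\max_{[0,1]}|w|\qquad\text{for all }x\in\R .
\end{equation}
Let $R(s)=\prod_{j=0}^r(1-s^2/\lambda_j^2)$. The Fourier transform of $\Lambda_0$ is $1/R(it)$. Hence $R(D)w=g$, the density $\Lambda_0$ is of class $C^{2r}$, and $\Lambda_0(x)=\sum_{j}c_je^{-\lambda_j|x|}$ for some constants $c_j$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $R(D)(\chi e^{-\lambda_jy})$ is supported in $[0,1]$, we have
$$\int e^{-\lambda_jy}\chi g=\int w\,R(D)(\chi e^{-\lambda_jy})=O\big(\max_{[0,1]}|w|\big)\qquad(0\leq j\leq r).$$
Write $\Lambda_0(x-y)=\sum_jc_je^{\lambda_j(x-y)}+\psi_x(y)$. The function $\psi_x$ vanishes for $y\geq x$, and its derivatives up to order $r+1\leq2r$ are $O(e^{\lambda(x-y)})$. Apply Lemma \ref{LemmaDescartes} to $\chi g$, with multiples of $\psi_x$ and $\psi_x'$. This bounds $\Lambda_0*(\chi g)$ and its derivative by the right-hand side of \eqref{EqGrowth}. The reflection $y\mapsto1-y$ does the same for $\Lambda_0*((1-\chi)g)$, which proves \eqref{EqGrowth}.

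Next, let $\|h\|_*=\sup_x|h(x)|/\cosh(\lambda x)$, and let $k_j$ be the density of $a_j\eta_j$. For $j\geq J$, convolution with $k_j$ multiplies $\cosh(\lambda x)$ by $(1-a_j^2\lambda^2)^{-1}$, and the product of these factors converges. Moreover, $|k_j'|=k_j/a_j$. Letting each derivative fall on a different factor, we get
\begin{equation}\label{EqCarleman}
\|(\Lambda_1*h)^{(q)}\|_*\leq\frac{C'\|h\|_*}{a_J\cdots a_{J+q-1}}\qquad(q\geq0)
\end{equation}
for every continuous $h$ with $\|h\|_*<\infty$, where $C'$ depends on neither $q$ nor $h$.

Suppose now that the conclusion fails, and take $g_n$ as in Lemma \ref{LemmaLocal}. By \eqref{EqGrowth}, we can normalize $w_n=\Lambda_0*g_n$ so that $\max_{[0,1]}|w_n|=1$. Then $\|w_n\|_*$ is bounded, and a subsequence converges locally uniformly to a function $w\neq0$ with $S(w)\leq r$. By dominated convergence and \eqref{EqCarleman}, the functions $\Lambda_1*\nu*w_n$ converge to $u=\Lambda_1*\nu*w$ locally uniformly with all their derivatives. By Rolle's theorem, $u$ has a zero of infinite order at $0$. The Denjoy--Carleman theorem and \eqref{EqCarleman} give $u=0$.

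Let $Z_q=\sum_{j\geq q}a_j\eta_j$. Applying $\prod_{J\leq j<q}(1-a_j^2D^2)$ to $u$, we get $\mathbb E[(\nu*w)(x-Z_q)]=0$ for all $x$. As $q\to\infty$, the variable $Z_q$ tends to $0$ in probability and $\mathbb E\cosh(3\lambda Z_q/2)$ stays bounded. By uniform integrability, $\nu*w=0$. Since $w$ has constant sign near $+\infty$ and near $-\infty$, and $\nu$ is positive, $w$ must have compact support. Then $\hat\nu\hat w=0$ with both factors entire, so $w=0$, a contradiction.
\end{proof}

\begin{lemma}\label{LemmaGaussian}
We have $V_{\nu*\varphi}(r)<\infty$ for all $r$.
\end{lemma}

\begin{proof}
Let $f=\nu*\varphi$. Then $(\log f)'(x)=-x+O(1)$ and $(\log f)''=-1+\kappa$, where $\kappa(x)$ is the variance of the distribution proportional to $e^{xz-z^2/2}d\nu(z)$. The derivatives of $\kappa$ are the higher cumulants of this distribution, which converges to a point mass as $x\to\pm\infty$. Hence $\kappa$ and all its derivatives tend to $0$ at infinity.

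A \emph{bad sequence of order $p$} will consist of:
\begin{itemize}
\item kernels $K_n(x,y)=f(x-y)e^{\varepsilon_n(x,y)}$ on $[0,1]\times\R$, where $\varepsilon_n$ is smooth and tends to $0$ uniformly, as does each of its partial derivatives;
\item test functions $g_n\neq0$, and monic polynomials $\omega_n$ of degree $p$ with only real roots, such that $\omega_ng_n\geq0$;
\item numbers $\delta_n\to0$ such that the number of zeros in $[0,\delta_n]$ of $u_n(x)=\int K_n(x,y)g_n(y)\,dy$ tends to infinity.
\end{itemize}
If the conclusion fails, Lemma \ref{LemmaLocal} provides a bad sequence with $\varepsilon_n=0$. Consider a bad sequence whose order $p$ is as small as possible.

\emph{The roots of $\omega_n$ are bounded.} We use the differentiation step from the usual proof of Descartes' rule. Suppose that, along a subsequence, $\omega_n$ has a root $z_n$ with $|z_n|\to\infty$. Since $\partial_x\partial_y\log K_n=1-\kappa(x-y)+\partial_x\partial_y\varepsilon_n$, we have
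$$K_n(x,z_n)\,\partial_x\frac{K_n(x,y)}{K_n(x,z_n)}=(y-z_n)\big(1+b_n(x,y)\big)K_n(x,y),$$
where, with $y_\theta=z_n+\theta(y-z_n)$,
$$b_n(x,y)=\int_0^1\big((\partial_x\partial_y\varepsilon_n)(x,y_\theta)-\kappa(x-y_\theta)\big)\,d\theta .$$
For $R<|z_n|$, the set of $\theta\in[0,1]$ with $|y_\theta|\leq R$ has measure at most $2R/(|z_n|-R)$, whatever $y$ is. So $b_n$ and each of its partial derivatives tend to $0$ uniformly. By Rolle's theorem applied to $u_n/K_n(\cdot,z_n)$, the kernels $(1+b_n)K_n$, the functions $(y-z_n)g_n$ and the polynomials $\omega_n/(y-z_n)$ form, for large $n$, a bad sequence of order $p-1$. This contradicts the choice of $p$. Passing to a subsequence, we may therefore assume that $\omega_n$ converges to a monic polynomial $\omega$.

\emph{An interpolation remark.} Let $T$ be a linear map from the real polynomials of degree at most $p$ to $C^\infty(\R)$. Call the pair $(T,\omega)$ \emph{regular} if there is no $Q\neq0$ of degree less than $p$ such that $TQ$ is divisible by $\omega$ in $C^\infty(\R)$. In that case, there is a unique monic $Q$ of degree $p$ such that $TQ=\omega G$ with $G$ smooth. Indeed, if $y_1,\ldots,y_p$ are the roots of $\omega$, divisibility means that the $p$ divided differences $(TQ)[y_1,\ldots,y_i]$ vanish, and then $G(y)=(TQ)[y_1,\ldots,y_p,y]$. Divided differences depend continuously on the nodes and on the function in $C^\infty(\R)$. Thus regularity is an open condition, and both $Q$ and $G$ depend continuously on the regular pair, the latter for locally uniform convergence.

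\emph{A combination of derivatives of $f$ with prescribed zeros.} The map $Q\mapsto\int Q(\cdot+z)\,d\nu(z)$ preserves degrees and leading coefficients, so it forms a regular pair with $\omega$, for which $G=1$. It is the limit as $d\to\infty$ of the maps
$$T_dQ(y)=\int(Q\chi_d)(y+z)\,d\nu(z),\qquad\text{where }\chi_d(y)=e^{-y^2/2}\sum_{j=0}^d\frac{y^{2j}}{2^jj!}>0 .$$
For large $d$, the pair $(T_d,\omega)$ is therefore regular, and $T_dQ_d=\omega G_d$, where the monic polynomials $Q_d$ converge and $G_d\to1$ locally uniformly. The roots of the $Q_d$ are bounded, so outside a compact set independent of $d$, both $T_dQ_d(y)$ and $\omega(y)$ have the strict sign of $y^p$. We can thus fix $d\geq1$ with $G_d>0$ on all of $\R$. Let $m=p+2d$. Expanding the polynomial $Q\chi_d/\varphi$ in Hermite polynomials gives
$$T_dQ(y)=\sum_{j=0}^mc_j(Q)f^{(j)}(-y),$$
where the $c_j$ are linear forms, and $c_m$ takes the same non-zero value on all monic polynomials of degree $p$.

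\emph{The contradiction.} For large $n$, take three consecutive groups of $m+1$ zeros of $u_n$ in $[0,\delta_n]$. Rolle's theorem gives two zeros $x_n^-<x_n^+$ of $u_n^{(m)}$ in this interval and, for each $j<m$, a zero $x_{n,j}\in[x_n^-,x_n^+]$ of $u_n^{(j)}$. Define
$$\tilde T_nQ(y)=\frac{c_m(Q)}2\big(\partial_x^mK_n(x_n^-,y)+\partial_x^mK_n(x_n^+,y)\big)+\sum_{j<m}c_j(Q)\,\partial_x^jK_n(x_{n,j},y).$$
Then $\int(\tilde T_nQ)g_n=0$ for every $Q$, and $(\tilde T_n,\omega_n)$ converges to $(T_d,\omega)$. For large $n$, we obtain monic polynomials $\tilde Q_n\to Q_d$ with $\tilde T_n\tilde Q_n=\omega_n\tilde G_n$, where $\tilde G_n\to G_d$ locally uniformly.

As $|y|\to\infty$, we have $\partial_x^jK_n(x,y)=y^jK_n(x,y)(1+o(1))$ for $j\leq m$, uniformly in $x\in[0,1]$ and in large $n$. In particular, $K_n$ is monotone in $x$ when $|y|$ is large, so $K_n(x_{n,j},y)\leq K_n(x_n^-,y)+K_n(x_n^+,y)$. The first term of $\tilde T_n\tilde Q_n(y)$ therefore dominates the others, and $\tilde G_n$ has no zero outside a compact set independent of $n$. It follows that $\tilde G_n>0$ on $\R$ for large $n$. But then
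$$0=\int(\tilde T_n\tilde Q_n)\,g_n=\int\tilde G_n\,\omega_ng_n>0,$$
which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremConverse}]
Let $\nu$ be the law of $Y$, and let $L(s)=\int e^{-sz}d\nu(z)$. This is an entire function of exponential type, positive on $\R$. If $\mu$ were a P\'olya distribution, we would have $L\Psi_\mu=\Psi_Z$, where $\Psi_\mu$ and $\Psi_Z$ are the functions \eqref{EqPsi} attached to $\mu$ and to the law of $Z$. Then $L$ could only have real zeros, so it would have none, and $L(s)=e^{-cs}$ by Hadamard's theorem. This is impossible because $Y$ is not constant.

In particular, (1) implies (2) by Theorem \ref{TheoremMain}.

Suppose that (3) fails, so that $\sigma=0$ and $\sum a_j<\infty$. The function $\hat\nu$ is non-zero, entire of exponential type and bounded on $\R$, so $\nu$ satisfies \eqref{EqKrein} (see \cite[Chapter III]{Koo88}). Moreover, $\hat\mu(t)=\hat\nu(t)/\prod_j(1+a_j^2t^2)$ and
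$$\sum_j\int_\R\frac{\log(1+a_j^2t^2)}{1+t^2}\,dt=2\pi\sum_j\log(1+a_j)<\infty .$$
Thus $\mu$ satisfies \eqref{EqKrein} and is not quasi-analytic. Hence (2) implies (3).

Finally, assume (3). If $\sigma=0$, Lemma \ref{LemmaSeries} shows that $V_\mu(r)<\infty$ for all $r$. If $\sigma>0$, the same follows from Lemma \ref{LemmaGaussian} after rescaling, since convolution with the law of $\sum a_j\eta_j$ does not increase the number of sign changes. In both cases, Lemma \ref{LemmaModes} gives (1).
\end{proof}

\end{document}
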